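# A Short Proof of the Candidate Set Theorem for Planar Maximum Covering by Rotated Ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In planar maximum covering by ellipses, $m$ ellipses of prescribed shapes are placed so as to cover the largest total weight among $n$ positively weighted points. For non-circular ellipses that may be translated and rotated, Tedeschi and Andretta showed that an explicit set of at most $n^{3m}$ solutions contains an optimal one. We give a short, self-contained proof of this theorem, with the same set, the same bound, and no general position assumption. Among all ways of covering a given set of points, we take one with the most points on the boundary. No motion that keeps these points on the boundary can uncover the others, and two explicit motions then lead to a candidate. The theorem for axis-parallel ellipses is obtained along the way.

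*Keywords:* Covering, Location, Ellipses, Finite dominating set

## 1. Introduction

A continuous covering problem becomes a finite one once each facility can be restricted to a finite list of locations without losing optimality. Church [1] gave such a list for disks, made of the demand points and the pairwise intersections of circles centered at them. Canbolat and von Massow [2] considered axis-parallel ellipses, and Andretta and Birgin [3] allowed the ellipses to rotate. We call these two problems MCE and MCER, following Tedeschi and Andretta [4], who found finite lists for both. Their main result [4, Theorem 2] says that three kinds of location suffice for MCER: those centered at a demand point, those through two demand points with the major axis parallel to the chord joining them, and those through three demand points. This leaves at most $n^3$ locations for each ellipse.

The proof in [4], the only one we are aware of, has four stages. First, results of Martín and Martini [5] on intersections of balls in normed planes put two points on the boundary. Second, the set of all angles at which an ellipse can pass through two given points is determined, by computing and differentiating a chord-length function. Third, a branch of centers is followed over that whole set, keeping track of both the covered and the uncovered points. Finally, the locations through three points are counted with a trigonometric polynomial.

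In this work we replace the first three stages by an extremal choice and two motions. We cover a given set with as many of its points on the boundary as possible. If fewer than two are on the boundary, carrying the ellipse halfway around a boundary point shows that the set has at most one point. This removes the need for [5]. If exactly two are on the boundary, we turn the major axis toward their chord. The chord only gets shorter in the elliptical norm, so the turn is always possible, and the set of feasible angles never has to be described. The identity that justifies this turn also gives the count for three points, through a product of three quadratics. Beyond direct computation, we use only the intermediate value theorem, the formula for the circumradius of a triangle, and the bound on the number of roots of a polynomial.

The candidate lists, the idea of rotating while two points stay on the boundary, and the use of the circumradius all come from [4]. Restricting attention to placements with boundary contacts is standard in polygon placement [6, 7], and Petručeņa [8, Lemma 2.2] gives a recent argument for circles that moves a center until it meets a new contact. Our contribution is the shorter proof.

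## 2. Definition

We identify $\mathbb{R}^2$ with $\mathbb{C}$. Given semi-axes $a>b>0$ and an angle $\theta\in\mathbb{R}$, let

$$T_\theta z=\frac{\operatorname{Re}(e^{-i\theta}z)}{a}+i\,\frac{\operatorname{Im}(e^{-i\theta}z)}{b}.$$

This map is real-linear with determinant $1/(ab)$, and both it and its inverse are continuous in $\theta$. At the *location* $(q,\theta)$, the ellipse has center $q$, has its major axis in direction $\theta$, and covers

$$E(q,\theta)=\{p : |T_\theta(p-q)|\le 1\}.$$

Thus $T_\theta$ maps $E(q,\theta)$ onto the unit disk centered at $T_\theta q$, and $p\in\partial E(q,\theta)$ if and only if $q\in\partial E(p,\theta)$. Angles that differ by a multiple of $\pi$ give the same ellipse, and we regard the corresponding locations as equal.

For $d\ne0$, let $\angle d\in[0,\pi)$ be the argument of $d$ modulo $\pi$. The double-angle formulas give

$$|T_\theta d|^2=|d|^2\bigl(\alpha-\beta\cos 2(\theta-\angle d)\bigr), \tag{1}$$

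where $\alpha=(b^{-2}+a^{-2})/2$ and $\beta=(b^{-2}-a^{-2})/2>0$.

An instance consists of a set $\mathcal P$ of $n\ge1$ distinct points with positive weights, and $m$ pairs of semi-axes $a_j>b_j>0$. We write $E_j$ for the coverage region of the $j$-th ellipse, and drop the index when only one ellipse is involved. A solution of MCER is a list of locations $((q_1,\theta_1),\dots,(q_m,\theta_m))$, and the goal is to maximize the total weight of

$$\mathcal P\cap\bigcup_{j=1}^m E_j(q_j,\theta_j).$$

MCE is the same problem with every $\theta_j=0$. Accordingly, every location is *admissible* for MCER, while only those with angle $0$ are admissible for MCE. In both problems the objective takes finitely many values, so an optimal solution exists.

## 3. Two points on the boundary, and candidates for MCE

The two lemmas of this section serve both problems. We begin with the centers that put two given points on the ellipse.

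**Lemma 1.** *Let $u\ne v$, and put $h_\theta=T_\theta(u-v)/2$. Then $\{u,v\}\subset\partial E(q,\theta)$ if and only if $|h_\theta|\le1$ and $q$ is one of the points*

$$q_\pm(\theta)=\frac{u+v}{2}\pm\sqrt{|h_\theta|^{-2}-1}\;\,T_\theta^{-1}(ih_\theta).$$

*Proof.* Let $x=T_\theta\bigl(q-\frac{u+v}{2}\bigr)$. The condition is $|x-h_\theta|=|x+h_\theta|=1$. It holds exactly when $x$ is perpendicular to the nonzero vector $h_\theta$ and $|x|^2=1-|h_\theta|^2$. □

Next we make the extremal choice on which the proof rests.

**Definition 1.** Let $A$ be a finite set covered by some admissible location. The *contacts* of a location $(q,\theta)$ are the points of $A\cap\partial E(q,\theta)$. An admissible location covering $A$ is *tight for $A$* if no admissible location covering $A$ has more contacts.

A tight location exists, because the number of contacts is an integer between $0$ and $|A|$.

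**Lemma 2.** *Let $(q_0,\theta_0)$ be tight for $A$, and let $B$ be its set of contacts.*

*(a) Let $(q_t,\theta_t)$, $0\le t\le1$, be a continuous path of admissible locations starting at $(q_0,\theta_0)$, with $B\subset\partial E(q_t,\theta_t)$ for all $t$. Then every location on the path covers $A$.*

*(b) If $|A|\ge2$, then $|B|\ge2$.*

*Proof.* (a) We may assume $A\ne B$. The function

$$f(t)=\max_{p\in A\setminus B}|T_{\theta_t}(p-q_t)|$$

is continuous, and $f(0)<1$. If $f(t)=1$ for some $t$, then $(q_t,\theta_t)$ covers $A$ with more than $|B|$ contacts, which is impossible. By the intermediate value theorem, $f(t)<1$ for all $t$.

(b) Suppose $|B|\le1$, and pick a point $u\in\partial E(q_0,\theta_0)$ with $B\subset\{u\}$. Keep the angle fixed, and move the center along the curve $\partial E(u,\theta_0)$ from $q_0$ to the opposite point $2u-q_0$. The point $u$ stays on the boundary of the moving ellipse, so (a) gives

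$$A\subset E(q_0,\theta_0)\cap E(2u-q_0,\theta_0).$$

Under $T_{\theta_0}$, these two regions become unit disks whose centers are at distance $2$. They share only one point, so $|A|\le1$. □

This already proves the axis-parallel result [4, Theorem 1]. We record it here, although the later sections do not use it.

**Definition 2.** For MCE, the set of candidate centers of the $j$-th ellipse is

$$C_j=\mathcal P\cup\bigcup_{u,v\in\mathcal P,\ u\neq v}\bigl(\partial E_j(u,0)\cap\partial E_j(v,0)\bigr).$$

**Theorem 1.** *For every instance of MCE, the set $C_1\times\dots\times C_m$ contains the list of centers of an optimal solution, and it has at most $n^{2m}$ elements.*

*Proof.* Let $A$ be the set of demand points covered by the $j$-th ellipse in an optimal solution. If $|A|\le1$, some center in $\mathcal P$ covers $A$. Otherwise, by Lemma 2(b), a tight location for $A$ has its center in $C_j$. Making this replacement for each $j$ uncovers no point, so it preserves optimality. By Lemma 1, $|C_j|\le n+2\binom n2=n^2$. □

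## 4. Counting the locations of an ellipse through three points

To bound the number of candidates for MCER, we need the count of [4, Lemma 2]. Identity (1) gives the relevant equation in a form whose degree can be read off.

**Lemma 3.** *For an ellipse with semi-axes $a>b>0$, at most six locations $(q,\theta)\in\mathbb{C}\times[0,\pi)$ put three given distinct points on $\partial E(q,\theta)$.*

*Proof.* Let $d_1,d_2,d_3$ be the side vectors of the triangle formed by the points, and let $\Delta$ be its area. If $(q,\theta)$ is such a location, then $T_\theta$ maps the points to three distinct points of the unit circle centered at $T_\theta q$. Three points lie on at most one circle, so $\theta$ determines $q$.

The image triangle has area $\Delta/(ab)$. In a triangle of circumradius $1$, the product of the side lengths is four times the area. Hence

$$\prod_{k=1}^3|T_\theta d_k|^2=\Bigl(\frac{4\Delta}{ab}\Bigr)^2 .$$

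Put $y=e^{2i\theta}$ and $\omega_k=e^{2i\angle d_k}$, so that $2y\cos2(\theta-\angle d_k)=\bar\omega_ky^2+\omega_k$. Substituting (1) and multiplying by $y^3$, we obtain

$$\prod_{k=1}^3|d_k|^2\Bigl(\alpha y-\frac\beta2\bigl(\bar\omega_ky^2+\omega_k\bigr)\Bigr)=\Bigl(\frac{4\Delta}{ab}\Bigr)^2y^3 .$$

Since $\beta$, $d_k$ and $\omega_k$ are nonzero, each factor on the left has degree exactly two in $y$. The equation therefore has degree exactly six, and so at most six roots. Distinct angles in $[0,\pi)$ give distinct values of $y$. □

## 5. Candidates for MCER

We now define the candidate lists of [4, Definition 4] and prove the main theorem.

**Definition 3.** For MCER, the set of candidate locations of the $j$-th ellipse is $S_j=S_j^{(1)}\cup S_j^{(2)}\cup S_j^{(3)}$, where

$$
\begin{aligned}
S_j^{(1)}&=\{(u,0) : u\in\mathcal P\},\\
S_j^{(2)}&=\{(q,\angle(u-v)) : u,v\in\mathcal P,\ u\ne v,\ \{u,v\}\subset\partial E_j(q,\angle(u-v))\},\\
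S_j^{(3)}&=\{(q,\theta)\in\mathbb{C}\times[0,\pi) : |\mathcal P\cap\partial E_j(q,\theta)|\ge3\}.
\end{aligned}
$$

**Theorem 2** (Tedeschi and Andretta [4, Theorem 2])**.** *For every instance of MCER, the set $\Omega=S_1\times\dots\times S_m$ contains an optimal solution, and $|\Omega|\le n^{3m}$.*

*Proof.* Fix $j$, and let $A\subset\mathcal P$ be any set that the $j$-th ellipse can cover. We show that some location in $S_j$ covers $A$.

If $|A|\le1$, a location in $S_j^{(1)}$ does. Otherwise, let $(q_0,\theta_0)$ be tight for $A$. By Lemma 2(b), it has at least two contacts. If it has three or more, it belongs to $S_j^{(3)}$.

Suppose it has exactly two contacts $u,v$, and let $\varphi=\angle(u-v)$. After adding a multiple of $\pi$ to $\theta_0$, we may assume $|\theta_0-\varphi|\le\pi/2$. For every $\theta$ between $\theta_0$ and $\varphi$ we have $\cos2(\theta-\varphi)\ge\cos2(\theta_0-\varphi)$. In the notation of Lemma 1, identity (1) therefore gives

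$$0<|h_\theta|\le|h_{\theta_0}|\le1 .$$

Thus $q_+(\theta)$ and $q_-(\theta)$ are defined and continuous on this closed interval. By Lemma 1, there is a sign $\sigma$ with $q_\sigma(\theta_0)=q_0$, and the path $\theta\mapsto(q_\sigma(\theta),\theta)$ keeps $u$ and $v$ on the boundary. Its endpoint $(q_\sigma(\varphi),\varphi)$ belongs to $S_j^{(2)}$, and it covers $A$ by Lemma 2(a).

Now take an optimal solution, and replace the location of each ellipse by a candidate that covers all the demand points it covered. No point becomes uncovered, so the result is an optimal solution in $\Omega$.

Finally, each pair of points contributes at most two candidates by Lemma 1, and each triple at most six by Lemma 3. Hence

$$|S_j|\le n+2\binom n2+6\binom n3=n^3-2n(n-1)\le n^3,$$

and $|\Omega|\le n^{3m}$. □

Once the sets $S_j$ are available, enumerating $\Omega$ solves MCER with $\mathcal O(mn^{3m+1})$ point-in-ellipse tests and arithmetic operations, as in [4]. Since the proof relocates each ellipse separately, the same lists also suffice when the ellipses have fixed costs and exactly $k$ of them must be selected.
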